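# Optimal Batch Reinforcement Learning without Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Jiang (2019) showed that $O(CH^4\ln(|\mathcal F|/\delta)/\epsilon^2)$ batch samples suffice to learn an $\epsilon V_{\max}$-optimal policy when the value-function class $\mathcal F$ is closed under Bellman updates. Here $H$ is the effective horizon and $C$ is a concentratability coefficient. If only $Q^\star\in\mathcal F$ is assumed, a stronger form of concentratability is known to be necessary, and the best available bound is $\tilde O(C^2H^8\ln(|\mathcal F|/\delta)/\epsilon^4)$. We prove that the minimax sample complexity in this setting is $\Theta(CH^3\ln(|\mathcal F|/\delta)/\epsilon^2)$, with upper and lower bounds that match up to an absolute constant. The upper bound also holds under a weaker coverage condition than the one used for the $\epsilon^{-4}$ result.

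## 1 Introduction and Related Work

This paper studies how many logged transitions are needed to find a good policy when the learner's only prior knowledge is a class $\mathcal F$ that contains $Q^\star$. The question arises, for example, when one must choose among several trained value functions using held-out data. Write $H=1/(1-\gamma)$ and $\iota=\ln(4|\mathcal F|/\delta)$. The known answers depend on two kinds of assumptions.

**Representation condition.** Chen and Jiang (2019, Theorems 2 and 3) obtain a sample complexity of $O(CH^4\iota/\epsilon^2)$ under *completeness*, which asks that Bellman updates of all candidates be representable. Xie and Jiang (2020) reduced $H^4$ to $H^2$ for the minimax algorithm, and Xi and Xie (2026) proved that $H^2$ is optimal. Completeness is fragile, however: one extra candidate can destroy it.

**Distribution shift.** Chen and Jiang conjectured that completeness cannot simply be dropped. Foster et al. (2022) confirmed this: with realizability and standard concentratability alone, $\Omega(|\mathcal S|^{1/3})$ samples may be needed. A result that assumes only realizability must therefore ask more of the data. Xie and Jiang (2021) gave such a result for their BVFT algorithm under *pushforward* concentratability. To our knowledge, their $\epsilon^{-4}$ bound has remained the best for learning a policy in this setting.

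We determine the optimal rate. Our results are as follows.

1. We give an algorithm that needs $O(CH^3\iota/\epsilon^2)$ samples with realizability as the only representation condition (Theorem 1). This improves on BVFT in each of $C$, $H$ and $\epsilon$. Relative to Chen and Jiang's theorems, it removes completeness and a factor of $H$, in exchange for stronger coverage.
2. The algorithm requires only *closed* concentratability, which lies between the standard and pushforward notions. The closed coefficient can be constant while the pushforward coefficient grows with $|\mathcal S|$ (Section 4).
3. We prove a matching lower bound, jointly in $C,H,\epsilon,\delta$ and $|\mathcal F|$, that holds even under pushforward concentratability (Theorem 3).
4. For estimating $Q^\star$ itself, we show that the minimax sample complexity is $\Theta(CH\iota/\epsilon^2)$.

| Source | Representation | Concentratability | Samples |
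|---|---|---|---|
| Chen and Jiang (2019) | completeness | standard | $O(CH^4\iota/\epsilon^2)$ |
| Xie and Jiang (2020) | completeness | standard | $O(CH^2\iota/\epsilon^2)$ |
| Xie and Jiang (2021) | realizability | pushforward | $\tilde O(C^2H^8\iota/\epsilon^4)$ |
| **Theorem 1** | realizability | closed or pushforward | $O(CH^3\iota/\epsilon^2)$ |
| **Theorem 3** | realizability | closed or pushforward | $\Omega(CH^3\iota/\epsilon^2)$ |

Our algorithm keeps the pairwise tournament of BVFT and changes the way two candidates are compared. Section 6 describes the other ideas we build on.

## 2 Preliminaries

### 2.1 Markov Decision Processes

An MDP $(\mathcal S,\mathcal A,P,R,\gamma,\eta_1)$ has finite state and action spaces of any size, transition function $P$, reward function $R$, discount $\gamma\in[0,1)$ and initial distribution $\eta_1$. We scale rewards to $[0,1/H]$, so that $V_{\max}=1$. A policy is a map $\pi:\mathcal S\to\Delta(\mathcal A)$. Its expected discounted return from $\eta_1$ is $v^\pi$, and the optimal return is $v^\star$.

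For $f:\mathcal S\times\mathcal A\to\mathbb R$, let $V_f(s)=\max_a f(s,a)$ and let $\pi_f$ be a greedy policy. The optimal value function $Q^\star$ is the fixed point of
$$(\mathcal Tf)(s,a)=R(s,a)+\gamma\,\mathbb E_{s'\sim P(s,a)}[V_f(s')].$$

**Additional notations.** If $(s,a)\sim\nu$, then $P(\nu)$ denotes the law of the next state. For a state distribution $\eta$, we write $\eta\times\pi$ for the law of $(s,a)$ when $s\sim\eta$ and $a\sim\pi(s)$. We set $\operatorname{sgn}(0)=0$.

### 2.2 Batch Value-Function Approximation

The learner receives a finite class $\mathcal F\subset[0,1]^{\mathcal S\times\mathcal A}$ and a dataset $D$ of $n$ i.i.d. tuples $(s,a,r,s')$, with $(s,a)\sim\mu$, $r=R(s,a)$ and $s'\sim P(s,a)$. It need not know $\mu$.

For $c\ge1$, define the set of *$c$-covered distributions* and its seminorm:
$$\mathcal K_c=\{\nu\in\Delta(\mathcal S\times\mathcal A):\nu\le c\mu\text{ pointwise}\},\qquad \|g\|_{(c)}=\max_{\nu\in\mathcal K_c}\mathbb E_\nu|g|.$$
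Thus $\|g\|_{(c)}$ is the mean of $|g|$ over its largest $1/c$ fraction under $\mu$, also known as the conditional value-at-risk (Rockafellar and Uryasev, 2000). It is at most $\min\{\|g\|_\infty,\ (c\,\mathbb E_\mu g^2)^{1/2}\}$.

## 3 Tail Comparisons in Batch Reinforcement Learning

### 3.1 Sample-Based Comparison of Two Candidates

Suppose we compare a candidate $f$ with $g=Q^\star$. Let $\nu\in\mathcal K_C$ maximize $\mathbb E_\nu|f-g|$, so that $\nu$ sits where the two functions disagree most. If the distribution one step after $\nu$ is also in $\mathcal K_C$, the expected disagreement there can be no larger. Hence
$$\mathbb E_\nu[\operatorname{sgn}(f-g)\,(f-\mathcal Tf)]\ \ge\ \mathbb E_\nu|f-g|-\gamma\,\mathbb E_{P(\nu)}[V_{|f-g|}]\ \ge\ \|f-g\|_{(C)}/H.$$
The left side is linear in the Bellman error, so one transition per state-action pair is enough to estimate it. Samples from a distribution like $\nu$ can be obtained by sorting the data.

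This observation suggests a sample complexity of order $CH^4/\epsilon^2$. To save another factor of $H$, we add $\lambda(f^2+g^2)$ to the sorting key. Noisy transitions increase squared values in expectation, but the key as a whole cannot increase from its own upper tail. Any noise on the selected samples must therefore be offset by a drop in $|f-g|$, which strengthens the evidence against $f$.

**The tail tournament.** Given $C$, $\delta$ and $n\ge2C$, set
$$m=\Big\lfloor\frac n{2C}\Big\rfloor,\qquad \lambda=\min\Big\{\frac14,\ 3\sqrt{\frac{H\iota}{m}}\Big\},\qquad \Psi_{f,g}=|f-g|+\lambda(f^2+g^2).$$
Give each tuple an independent label $\xi_i\sim\mathrm{Unif}[0,1]$. Let $B_{f,g}=B_{g,f}$ consist of the $m$ tuples with the largest $\Psi_{f,g}(s,a)$, breaking ties in favor of smaller labels. For a tuple $(s,a,r,s')$, define
$$d_f=f(s,a)-r-\gamma V_f(s'),\qquad W_{f,g}=\big[\operatorname{sgn}(f(s,a)-g(s,a))+2\lambda f(s,a)\big]\,d_f .$$
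The algorithm outputs $\pi_{\hat f}$, where
$$\hat f\in\arg\min_{f\in\mathcal F}\max_{g\in\mathcal F}\mathcal E_D(f;g),\qquad \mathcal E_D(f;g)=\frac1m\sum_{B_{f,g}}\Big(W_{f,g}-\frac\lambda2d_f^2\Big).\tag{1}$$

### 3.2 Analysis of the Tail Tournament

The derivation relied on coverage surviving one step of the dynamics. We take this as our coverage assumption.

**Assumption 1 (Closed concentratability).** There is $C\ge1$ such that, for every policy $\pi$, we have $\eta_1\times\pi\in\mathcal K_C$, and $P(\nu)\times\pi\in\mathcal K_C$ for all $\nu\in\mathcal K_C$.

**Assumption 2 (Realizability).** $Q^\star\in\mathcal F$. (In the approximate case we use $\epsilon_{\mathcal F}=\min_{f\in\mathcal F}\|f-Q^\star\|_{(C)}$.)

**Theorem 1 (Sample complexity of the tail tournament).** *Let Assumptions 1 and 2 hold, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, the output of (1) satisfies*
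$$v^\star-v^{\pi_{\hat f}}\le\epsilon\quad\text{if}\quad n\ge\frac{2304\,C\ln\frac{4|\mathcal F|}\delta}{\epsilon^2(1-\gamma)^3},$$
*and*
$$\|\hat f-Q^\star\|_{(C)}\le\epsilon\quad\text{if}\quad n\ge\frac{576\,C\ln\frac{4|\mathcal F|}\delta}{\epsilon^2(1-\gamma)}.$$

Appendix A proves a more general bound (Theorem 4), in which misspecification adds $50H^2\epsilon_{\mathcal F}$ to the policy loss. The corresponding term for BVFT is $(4+8\sqrt C)H^2\min_f\|f-Q^\star\|_\infty$. Our term uses a weaker norm and has no factor of $\sqrt C$. The appendix also shows how to run the algorithm without knowing $C$.

## 4 On Concentratability

We now place Assumption 1 between the two established notions of coverage.

- The *standard* coefficient $C_{\rm std}$ (Chen and Jiang, 2019) is the least $c$ such that $\mathcal K_c$ contains the law of $(s_h,a_h)$ for every step $h$ and every non-stationary policy.
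- The *pushforward* coefficient $C_{\rm push}$ (Munos, 2003; Xie and Jiang, 2021) is the least $c$ such that $P(s'|s,a)\le c\mu(s',a')$ and $\eta_1(s')\le c\mu(s',a')$ for all $s,a,s',a'$. The constant $C_{\mathcal S}C_{\mathcal A}$ in the BVFT bound is at least $C_{\rm push}$.

**Proposition 2.**

1. *Assumption 1 holds for every $C\ge C_{\rm push}$, and it implies $C_{\rm std}\le C$.*
2. *If there is a single action and $\mu$ is stationary, Assumption 1 holds with $C=\|\eta_1/\mu\|_\infty$.*
3. *Let $\mu$ have uniform actions, and let $(P_0,\eta_1)$ have pushforward coefficient $C_0$. Let $P$ stay at the current state with probability $1/(2|\mathcal A|)$ and follow $P_0$ otherwise. Then Assumption 1 holds for $P$ with $C=2C_0$, whereas $C_{\rm push}\ge|\mathcal S|/2$.*

*Proof.* For the first claim, average $P(s'|s,a)\le C\mu(s',a')$ over $(s,a)\sim\nu$. The bound on $C_{\rm std}$ follows by induction on $h$.

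For the second claim, $\nu\le C\mu$ gives $P(\nu)\le C\,P(\mu)=C\mu$.

For the third claim, any $\nu\in\mathcal K_C$ has $\sum_a\nu(s',a)\le C|\mathcal A|\mu(s',a')$. Thus $P(\nu)(s')\le(C_0+C/2)\mu(s',a')=C\mu(s',a')$. On the other hand, some pair has $\mu(s,a)\le1/(|\mathcal S||\mathcal A|)$, while $P(s|s,a)\ge1/(2|\mathcal A|)$. ∎

Assumption 1 therefore covers both the setting of BVFT and on-policy evaluation with stationary data.

**Example in problems with rich observations.** Suppose states are emitted from a finite hidden space $\mathcal Z$, as in Proposition 5 of Chen and Jiang (2019). Then $\eta_1$ and every $P(s,a)$ are mixtures of the $|\mathcal Z|$ emission distributions. If $\mu$ is their uniform mixture with uniform actions, then $C_{\rm push}\le|\mathcal Z||\mathcal A|$ (see also Xie and Jiang, 2021). So Theorem 1 applies with the same value of $C$ that Chen and Jiang obtained for this example, and completeness is no longer needed.

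## 5 On Completeness

### 5.1 Lower Bound in the Absence of Completeness

With realizability and completeness, $O(C_{\rm std}H^2\iota/\epsilon^2)$ samples suffice (Xie and Jiang, 2020, Corollary 7). The next result shows that the additional factor of $H$ in Theorem 1 cannot be avoided once completeness is removed.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $\gamma\in[1/2,1)$, $C\ge20$, $\epsilon\in(0,1/500]$ and $\delta\in(0,1/100]$, and let $K\ge1$ be an integer. There are a data distribution $\mu$, a class $\mathcal F$ of size $2K$, and a family of two-action MDPs, each with $Q^\star\in\mathcal F$ and $C_{\rm push}\le C$, such that any algorithm that returns an $\epsilon$-optimal policy with probability at least $1-\delta$ on every member needs*
$$n\ge c_0\,\frac{C\ln\frac{|\mathcal F|}\delta}{\epsilon^2(1-\gamma)^3}.$$
*For another such family, returning $\hat f$ with $\|\hat f-Q^\star\|_{(C)}\le\epsilon$ with probability at least $1-\delta$ requires $n\ge c_0CH\ln(|\mathcal F|/\delta)/\epsilon^2$. In both cases the algorithm may be randomized and may know $\mu$, $\eta_1$ and the family.*

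*Proof.* The construction combines two arguments.

1. Two blocks of states have optimal values that differ by order $\alpha$. Deciding which is better takes order $CH\ln(K/\delta)/\alpha^2$ samples.
2. A third block turns a wrong decision into a loss of order $H\alpha$. Its own data are uninformative, because it hides a planted subset in the manner of Foster et al. (2022).

**Construction.** Set
$$\zeta=\frac\gamma{1+\gamma}\ge\frac13,\qquad\beta=12\epsilon,\qquad\alpha=\frac{2\beta}{\gamma\zeta H}\le\frac{144\epsilon}H\le\frac16,\qquad n_0=\frac{CH\ln(2K/\delta)}{216\alpha^2}.$$
It suffices to rule out $n<n_0$. Fix an odd integer $k\ge8\ln(1/\delta)$ and an integer $N\ge(2n_0+k)^2/\delta$.

The actions are $\pm1$. There are two absorbing states $s_+$ and $s_-$, two blocks $\mathcal X_b=\{b\}\times\{\pm1\}^K$ for $b=\pm1$, and a block $\mathcal Y=[N]\times\{\pm1\}$. The reward is $1/H$ at $s_+$ and zero elsewhere, so $s_+$ and $s_-$ have values $1$ and $0$. The initial distribution is uniform on $\mathcal Y$.

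An MDP in the family is indexed by $\sigma\in\{\pm1\}$, $j\in[K]$ and $\omega\in\{\pm1\}^N$. Its planted set is $I=\{(i,\omega_i):i\in[N]\}\subset\mathcal Y$. From a non-absorbing state, action $a$ leads to a uniform state of a *target set* with probability $\gamma$, to $s_+$ with probability $q/H$, and to $s_-$ with probability $(1-q)/H$:

| State | Target set | $q$ |
|---|---|---|
| $(b,x)\in\mathcal X_b$ | $\mathcal X_b$ | $\frac12-\alpha+2\alpha ax_j\,\mathbb I[b=\sigma]$ |
| $y\in I$ | $I$ | $\frac12-\beta+\beta\sigma a$ |
| $y\in\mathcal Y\setminus I$ | $\mathcal X_a$ | $\frac12-\beta-\beta\sigma a$ |

All these values of $q$ lie in $[0,1]$.

**Coverage.** Let $w=4/C$. The distribution $\mu$ has uniform actions. It spreads mass $w$ uniformly over each of $\mathcal X_{+1}$, $\mathcal X_{-1}$, $\mathcal Y$ and $\{s_+\}$, and gives $s_-$ the remaining mass $1-4w\ge w$.

A state $s'\in\mathcal Y$ has initial and transition probabilities at most $1/N$, and $\mu(s',a')=w/(4N)$. Its ratio is therefore at most $4/w=C$. For every other state the ratio is at most $2/w$. Hence $C_{\rm push}\le C$.

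**Realizability.** Each of $\mathcal X_{+1}$, $\mathcal X_{-1}$ and $I$ is its own target set. If $q$ averages to $\bar q$ over such a set under some policy, then the policy's average value there solves $v=\gamma(\gamma v+\bar q/H)$. That is,
$$v=\zeta\bar q.\tag{2}$$
An optimal policy maximizes $q$ at each state of these sets, and the maximum is constant within each set. So $V^\star=\zeta(\frac12+\sigma b\alpha)$ on $\mathcal X_b$, and $V^\star=\zeta/2$ on $I$. It follows that
$$Q^\star(y,a)=\begin{cases}\gamma^2\zeta/2+\frac\gamma H(\frac12-\beta+\beta\sigma a),&y\in I,\\[2pt] \gamma^2\zeta(\frac12+\sigma a\alpha)+\frac\gamma H(\frac12-\beta-\beta\sigma a),&y\in\mathcal Y\setminus I.\end{cases}$$
The two expressions agree, because $\gamma^2\zeta\alpha=2\gamma\beta/H$. Thus $Q^\star$ depends only on $(\sigma,j)$. We let $\mathcal F$ consist of these $2K$ functions.

**A good policy reveals $\sigma$.** Let $\phi$ be the average of $\pi(-\sigma|y)$ over $y\in I$. By (2), the average loss of $\pi$ on $I$ is $2\zeta\beta\phi$. Since $\eta_1(I)=1/2$ and the loss is nonnegative elsewhere,
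$$v^\star-v^\pi\ge\zeta\beta\phi\ge4\epsilon\phi.$$
An $\epsilon$-optimal policy therefore has $\phi\le1/4$.

Suppose an algorithm succeeds with $n<n_0$ samples. Draw $k$ independent test states uniformly from $I$, sample an action from the learned policy at each, and let $\hat\sigma$ be the majority action. By Hoeffding's inequality, $\Pr[\hat\sigma\ne\sigma]\le\delta+e^{-k/8}\le2\delta$ in every MDP of the family. Note that $\hat\sigma$ is a randomized function of the data and the test states alone.

**The planted set is invisible.** Draw $\omega$ uniformly. Generating the data and the test states reads at most $2n+k$ coordinates of $\omega$: one for each source state in $\mathcal Y$, one for each next state in $I$, and one for each test state. These reads use independent uniform indices in $[N]$.

Define the *ideal experiment* by answering every read with a fresh uniform sign. The two experiments can be coupled to agree unless an index repeats, which has probability at most $(2n+k)^2/N\le\delta$. So in the ideal experiment, $\Pr[\hat\sigma\ne\sigma]\le3\delta$ for every $(\sigma,j)$.

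In that experiment the tuples are i.i.d., and the test states are uniform on $\mathcal Y$ and independent of the data. From any $(y,a)$ with $y\in\mathcal Y$, the next state has law
$$\tfrac\gamma2\mathrm{Unif}(\mathcal Y)+\tfrac\gamma2\mathrm{Unif}(\mathcal X_a)+\tfrac{1/2-\beta}H\mathrm{Unif}\{s_+\}+\tfrac{1/2+\beta}H\mathrm{Unif}\{s_-\}.$$
This law does not depend on $(\sigma,j)$. Only tuples that start in $\mathcal X_{\pm1}$ carry information.

**Information in the remaining blocks.** Let $\mathbb E_0$ refer to the ideal experiment with the term $2\alpha ax_j\mathbb I[b=\sigma]$ deleted. Relative to it, one tuple under $(\sigma,j)$ has likelihood ratio $1+u_{\sigma,j}$. Here $u_{\sigma,j}=0$ unless $s=(\sigma,x)\in\mathcal X_\sigma$, in which case
$$u_{\sigma,j}=2\alpha ax_j\Big(\frac{\mathbb I[s'=s_+]}{1/2-\alpha}-\frac{\mathbb I[s'=s_-]}{1/2+\alpha}\Big).$$
We have $\mathbb E_0u_{\sigma,j}=0$, and $u_{+1,j}\,u_{-1,j'}=0$ identically. Since the coordinates of $x$ are independent uniform signs,
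$$\mathbb E_0[u_{\sigma,j}u_{\sigma,j'}]=\tau\,\mathbb I[j=j'],\qquad\tau=\frac{4w\alpha^2}{H(1/4-\alpha^2)}\le\frac{72\alpha^2}{CH}.$$

Let $\Lambda_\sigma=\frac1K\sum_j\prod_{D}(1+u_{\sigma,j})$ be the likelihood ratio of the dataset when $j$ is uniform. Expanding the products and using independence across tuples gives
$$\mathbb E_0[\Lambda_{+1}\Lambda_{-1}]=1,\qquad \mathbb E_0[\Lambda_\sigma^2\Lambda_{-\sigma}]=1+\frac{(1+\tau)^n-1}K\le1+\frac{e^{n\tau}}K.$$

Let $\Lambda_{\min}$ and $\Lambda_{\max}$ be the smaller and larger of the two ratios. The two error probabilities of any test sum to at least $\mathbb E_0\Lambda_{\min}$, so $\mathbb E_0\Lambda_{\min}\le6\delta$. By Cauchy–Schwarz,
$$1=\big(\mathbb E_0[\Lambda_{\min}\Lambda_{\max}]\big)^2\le\mathbb E_0[\Lambda_{\min}]\ \mathbb E_0[\Lambda_{\min}\Lambda_{\max}^2]\le12\delta\Big(1+\frac{e^{n\tau}}K\Big).$$
Because $\delta\le1/100$, this implies $e^{n\tau}\ge K/(14\delta)\ge(2K/\delta)^{1/3}$. Hence $n\ge n_0$, a contradiction. The first claim follows from $\alpha\le144\epsilon/H$.

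**Estimating $Q^\star$.** Take $\alpha=13\epsilon$ instead, and let every state of $\mathcal Y$ move directly to $s_-$. Coverage is unchanged, and $Q^\star$ again depends only on $(\sigma,j)$. For $\nu=\mathrm{Unif}(\mathcal X_{+1}\times\mathcal A)\in\mathcal K_C$,
$$\mathbb E_\nu Q^\star=\gamma^2\zeta(\tfrac12+\sigma\alpha)+\tfrac\gamma H(\tfrac12-\alpha).$$
The two possible values differ by $2\gamma^2\zeta\alpha\ge\alpha/6>2\epsilon$. An $\epsilon$-accurate estimate therefore determines $\sigma$. The likelihood-ratio calculation applies unchanged and gives $n\ge CH\ln(2K/\delta)/(216\alpha^2)$. ∎

## 6 Discussions and Related Work

Theorems 1 and 3 determine the sample complexity of batch learning with a finite realizable class, under either closed or pushforward concentratability. We finish with the origins of the techniques and some remaining questions.

**Related algorithms.** Xie and Jiang (2021) introduced the tournament over value functions, along with the observation that only comparisons involving $Q^\star$ need to be meaningful. Their comparison estimates a Bellman error on order $\epsilon^{-2}$ cells, which causes the $\epsilon^{-4}$ rate. Ours estimates one number for each ordered pair.

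Averaging temporal-difference errors against test functions appears in Xie and Jiang (2020) and Zanette and Wainwright (2022). For policy evaluation, Liu et al. (2025) and van der Laan et al. (2026) build test functions from pairs of candidates. Their guarantees require matrix conditioning, coercivity, or a class of occupancy ratios. Amortila et al. (2024) restrict a squared loss to points where two candidates disagree, in order to control misspecification under approximate completeness.

**Related proof techniques.** The squared terms in $\Psi_{f,g}$ adapt the total-variance argument of Azar et al. (2013). Xi and Xie (2026) apply that argument with function approximation when repeated queries to the same state-action pair are allowed. Their $H^2$ lower bound, like ours, uses hidden state types and tilted exits to two absorbing states. Our construction links the hidden states to a separate value-estimation problem, which supplies the extra factor of $H$ and the dependence on $\ln|\mathcal F|$.

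**Limitations.** Like BVFT, the tail tournament enumerates pairs of candidates, so it is computationally practical only for moderately sized classes. We also do not claim that Assumption 1 is the weakest sufficient condition. For policy evaluation, Jia et al. (2024) study an aggregated concentratability coefficient that depends on $\mathcal F$. Sharp rates in terms of such class-dependent coefficients are a natural next question.

## Appendix A: Analysis of the Tail Tournament

Theorem 1 follows from the next bound by setting $\epsilon_{\mathcal F}=0$.

**Theorem 4 (Error bound for the tail tournament).** *Let Assumption 1 hold and let $n\ge2C$. With probability at least $1-\delta$,*
$$\|\hat f-Q^\star\|_{(C)}\le24\sqrt{\frac{CH\iota}n}+25H\epsilon_{\mathcal F},\qquad v^\star-v^{\pi_{\hat f}}\le2H\,\|\hat f-Q^\star\|_{(C)}.$$

The proof has three parts.

1. The selected tuples are conditionally i.i.d. from a covered distribution that maximizes the mean of $\Psi_{f,g}$.
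2. The best candidate has a small score against every opponent.
3. If $f$ is far from the best candidate, the two scores in their comparison have a large sum.

We begin with four lemmas. The first extends Assumption 1 to larger coefficients.

**Lemma 5.** *Let Assumption 1 hold, and let $c\ge C$ and $\nu\in\mathcal K_c$. Then $P(\nu)\times\pi\in\mathcal K_c$ for every $\pi$, and $\mathbb E_\nu|g|\le(c/C)\|g\|_{(C)}$ for every $g$.*

*Proof.* The measure $(C/c)\nu$ has mass at most one. It lies below $C\mu$, which has mass at least one. Some convex combination $\tilde\nu$ of these two measures is therefore a probability distribution, and it satisfies $\tilde\nu\in\mathcal K_C$ and $\nu\le(c/C)\tilde\nu$. This gives the second claim. For the first, $P(\nu)\times\pi\le(c/C)\,P(\tilde\nu)\times\pi\le c\mu$. ∎

The second lemma identifies the law of the selected tuples.

**Lemma 6.** *Fix $f,g$ and write $\Psi=\Psi_{f,g}$. There are a random variable $p\in(0,1)$ and distributions $\nu_p\in\mathcal K_{1/p}$ with the following properties.*

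1. *Conditional on $p$ and on the indices of $B_{f,g}$, the tuples in $B_{f,g}$ are i.i.d. with $(s,a)\sim\nu_p$, $r=R(s,a)$ and $s'\sim P(s,a)$.*
2. *The distribution $\nu_p$ maximizes $\mathbb E_\nu\Psi$ over $\nu\in\mathcal K_{1/p}$.*
3. *With probability at least $1-2e^{-n/(12C)}$, we have $C\le1/p\le4C$.*

*Proof.* For the $i$-th tuple, put $t_i=\Psi(s_i,a_i)$ and
$$U_i=\mu(\Psi>t_i)+\xi_i\,\mu(\Psi=t_i).$$
The $U_i$ are i.i.d. uniform on $[0,1]$. Almost surely, $B_{f,g}$ consists of the tuples with the $m$ smallest $U_i$. Let $p$ be the $(m+1)$-th smallest.

Condition on $p$, on the index attaining it, and on the indices of $B_{f,g}$. This imposes a separate constraint on each tuple, namely $U_i<p$ for those in $B_{f,g}$. These tuples are therefore i.i.d., with state-action law
$$\nu_p(s,a)=\mu(s,a)\Pr[U<p\mid s,a]/p\ \le\ \mu(s,a)/p.$$
Since $U_i$ depends only on $(s_i,a_i,\xi_i)$, the conditional law of the next state is unchanged. This proves the first claim.

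There is a threshold $t$ such that $\nu_p=\mu/p$ on $\{\Psi>t\}$ and $\nu_p=0$ on $\{\Psi<t\}$. For any $\nu\in\mathcal K_{1/p}$, every term of $\sum_{s,a}(\nu_p-\nu)(\Psi-t)$ is then nonnegative. This sum equals $\mathbb E_{\nu_p}\Psi-\mathbb E_\nu\Psi$, which proves the second claim.

If $p>1/C$, then at most $m\le n/(2C)$ of the $U_i$ lie in $[0,1/C]$. This is at most half the expected number. If $p<1/(4C)$, then at least $m+1>n/(2C)$ of them lie in $[0,1/(4C)]$, which is more than twice the expected number. By the multiplicative Chernoff bounds, these events have probabilities at most $e^{-n/(8C)}$ and $e^{-n/(12C)}$. ∎

The third lemma is a deterministic inequality for a single tuple.

**Lemma 7.** *Let $f,g\in\mathcal F$, let $\Psi=\Psi_{f,g}$, and put $Z=W_{f,g}+W_{g,f}-\lambda(d_f^2+d_g^2)$. For every tuple,*
$$Z\ge\Psi(s,a)-\gamma V_\Psi(s')-\frac{2\lambda}H\qquad\text{and}\qquad Z^2\le\frac92\,(d_f^2+d_g^2).$$

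*Proof.* Write $f,g$ for the values at $(s,a)$. Let $y_f=r+\gamma V_f(s')\in[0,1]$, and define $y_g$ likewise. Since $2fd_f-d_f^2=f^2-y_f^2$,
$$Z=\operatorname{sgn}(f-g)(d_f-d_g)+\lambda(f^2-y_f^2)+\lambda(g^2-y_g^2).\tag{3}$$
We have $|f^2-y_f^2|\le2|d_f|$, and similarly for $g$. As $\lambda\le1/4$, it follows that $|Z|\le\frac32(|d_f|+|d_g|)$. This gives the second inequality.

For the first inequality, note that
$$\operatorname{sgn}(f-g)(d_f-d_g)\ge|f-g|-\gamma|V_f(s')-V_g(s')|.$$
Also $0\le y_f\le(1-\gamma)+\gamma V_f(s')$, so convexity gives $y_f^2\le1/H+\gamma V_f(s')^2$. The same holds for $g$. Substituting into (3),
$$Z\ge\Psi(s,a)-\gamma\Big[|V_f-V_g|+\lambda(V_f^2+V_g^2)\Big](s')-\frac{2\lambda}H.$$

It remains to bound the bracket by $V_\Psi(s')$. By symmetry, assume $V_f(s')\ge V_g(s')$, and let $a'=\pi_f(s')$. The bracket equals
$$\big[f(s',a')+\lambda f(s',a')^2\big]-\big[V_g(s')-\lambda V_g(s')^2\big].$$
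The map $x\mapsto x-\lambda x^2$ is increasing on $[0,1]$, and $g(s',a')\le V_g(s')$. Replacing $V_g(s')$ by $g(s',a')$ can therefore only increase this expression. The result is at most $\Psi(s',a')\le V_\Psi(s')$. ∎

The last lemma is a standard exponential-moment bound.

**Lemma 8.** *Let $X_1,\dots,X_m$ be i.i.d. copies of $X$, and let $\theta>0$ satisfy $|\theta X|\le1/2$. With probability at least $1-e^{-\iota}$,*
$$\frac1m\sum_i(X_i-\theta X_i^2)\le\mathbb EX+\frac\iota{\theta m}.$$

*Proof.* For $x\ge-1/2$ we have $e^{x-x^2}\le1+x$. Hence
$$\mathbb E\exp\Big(\sum_i(\theta X_i-\theta^2X_i^2)\Big)\le(1+\theta\,\mathbb EX)^m\le e^{m\theta\,\mathbb EX}.$$
Markov's inequality completes the proof. ∎

**Proof of Theorem 4.** Since $n\ge2C$, we have $m\ge n/(4C)$. If $m<144H\iota$, the first bound exceeds one and is trivial. So assume $m\ge144H\iota$. Then $\lambda=3\sqrt{H\iota/m}\le1/4$ and $n\ge12C\iota$.

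Let $g\in\mathcal F$ attain $\epsilon_{\mathcal F}$. Fix $f\in\mathcal F$ and apply Lemma 6 to the pair $(f,g)$. Except with probability $2e^{-\iota}$, we have $C\le1/p\le4C$. Condition on such a $p$ and on the indices of $B_{f,g}$. Expectations of tuple statistics below refer to $(s,a)\sim\nu_p$.

*The score of $g$ is small.* Let $\Delta=|g-Q^\star|$. Since $Q^\star=\mathcal TQ^\star$ and $|V_g-V_{Q^\star}|\le V_\Delta$, Lemma 5 gives
$$\mathbb EW_{g,f}\le\tfrac32\,\mathbb E_{\nu_p}|g-\mathcal Tg|\le\tfrac32\big(\mathbb E_{\nu_p}\Delta+\mathbb E_{P(\nu_p)\times\pi_\Delta}\Delta\big)\le12\epsilon_{\mathcal F}.$$
Moreover $|W_{g,f}|\le\frac32|d_g|\le\frac32$, so $\frac\lambda2d_g^2\ge\frac{2\lambda}9W_{g,f}^2$. Apply Lemma 8 with $X=W_{g,f}$ and $\theta=2\lambda/9$. Except with probability $e^{-\iota}$,
$$\mathcal E_D(g;f)\le t_0:=12\epsilon_{\mathcal F}+\frac{9\iota}{2\lambda m}.\tag{4}$$

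*The sum of the two scores is large.* By Lemma 5, $P(\nu_p)\times\pi_\Psi\in\mathcal K_{1/p}$. Since $\nu_p$ maximizes the mean of $\Psi$ over this set,
$$\mathbb E\,V_\Psi(s')\le\mathbb E_{\nu_p}\Psi.$$
Since $\mathcal K_C\subset\mathcal K_{1/p}$ and $\Psi\ge|f-g|$, the same maximality gives $\mathbb E_{\nu_p}\Psi\ge\|f-g\|_{(C)}$. The first inequality of Lemma 7 now yields
$$\mathbb EZ\ge\frac{\|f-g\|_{(C)}-2\lambda}H.$$
By the second inequality of Lemma 7 and $B_{f,g}=B_{g,f}$,
$$\mathcal E_D(f;g)+\mathcal E_D(g;f)=\frac1m\sum_{B_{f,g}}\Big(Z+\frac\lambda2(d_f^2+d_g^2)\Big)\ge\frac1m\sum_{B_{f,g}}\Big(Z+\frac\lambda9Z^2\Big).$$
Apply Lemma 8 with $X=-Z$ and $\theta=\lambda/9$, noting that $|Z|\le3$. Except with probability $e^{-\iota}$,
$$\mathcal E_D(f;g)+\mathcal E_D(g;f)\ge\frac{\|f-g\|_{(C)}-2\lambda}H-\frac{9\iota}{\lambda m}.\tag{5}$$

*Combining the bounds.* By a union bound, (4) and (5) hold for all $f\in\mathcal F$ with probability at least $1-4|\mathcal F|e^{-\iota}=1-\delta$. On this event, (4) gives $\mathcal E_D(g;\hat f)\le t_0$. The definition of $\hat f$ gives
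$$\mathcal E_D(\hat f;g)\le\max_{f\in\mathcal F}\mathcal E_D(\hat f;f)\le\max_{f\in\mathcal F}\mathcal E_D(g;f)\le t_0.$$
Inserting both bounds into (5) with $f=\hat f$,
$$\|\hat f-g\|_{(C)}\le2\lambda+\frac{18H\iota}{\lambda m}+24H\epsilon_{\mathcal F}=12\sqrt{\frac{H\iota}m}+24H\epsilon_{\mathcal F}.$$
The triangle inequality and $m\ge n/(4C)$ give the first claim.

*From values to policies.* This step follows Chen and Jiang (2019). Let $\hat\pi=\pi_{\hat f}$ and $\pi^\star=\pi_{Q^\star}$, and let $\eta_h$ be the law of $s_h$ under $\hat\pi$. The performance difference identity (Kakade and Langford, 2002, Lemma 6.1) states that
$$v^\star-v^{\hat\pi}=\sum_{h\ge1}\gamma^{h-1}\,\mathbb E_{s\sim\eta_h}\big[Q^\star(s,\pi^\star(s))-Q^\star(s,\hat\pi(s))\big].$$
Since $\hat f(s,\hat\pi(s))\ge\hat f(s,\pi^\star(s))$, the $h$-th expectation is at most
$$\mathbb E_{\eta_h\times\pi^\star}|\hat f-Q^\star|+\mathbb E_{\eta_h\times\hat\pi}|\hat f-Q^\star|.$$
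Both distributions lie in $\mathcal K_C$ by Proposition 2. Summing over $h$ gives the second claim. ∎

**Remark (Unknown $C$).** Suppose $Q^\star\in\mathcal F$. For $l=0,1,\dots$, compute the scores with parameters $C_l=2^l$ and $\delta_l=\delta/((l+1)(l+2))$, keeping only the levels with $m_l\ge144H\iota_l$. Return any candidate whose scores are at most $9\iota_l/(2\lambda_lm_l)$ against all opponents at all kept levels.

For $g=Q^\star$ we have $\mathbb EW_{g,f}=0$ for every value of $p$. So (4) needs no coverage assumption, and $Q^\star$ qualifies. At level $l=\lceil\log_2C\rceil$, Assumption 1 holds by Lemma 5, and (5) bounds the error of every qualifying candidate. If that level is not kept, the bound is trivial. The failure probabilities sum to at most $\sum_l\delta_l=\delta$. Theorem 1 therefore holds without knowledge of $C$, after replacing $C$ by $2C$ and $\delta$ by $\delta/(\log_2C+3)^2$ in the sample sizes.
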